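\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Instance-Optimal PAC Bounds on the Conditional Coverage\\
       of Conformal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A PAC bound on conditional validity states that a prediction set has coverage at least $c$ at a fraction $1-\delta$ of the inputs.
Colombo (2026) obtains such a bound from Cantelli's inequality and an estimator of the conditional coverage whose error is uniformly at most $\varepsilon$.
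We determine the best bound that this information allows, and require the error to be bounded only in some $L^r$ norm.
For each distribution we identify a level $c^\star$, and we give one procedure that is valid at all sample sizes and reaches $c^\star$ in the limit.
If the attributes have no atoms, no valid procedure exceeds $c^\star$ except with its permitted error probability $\eta$.
As $\eta\to0$, our procedure also needs the fewest possible observations to certify a given level, including the leading constant.
The level $c^\star$ dominates the Markov and estimated Cantelli bounds, tends to the true coverage quantile as $\varepsilon\to0$, and can improve on Markov's bound with no assumption on the estimator.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A conformal predictor turns a fitted model and a calibration sample $D$ into sets $\Gamma_\alpha(X)$ with $\P\{Y\in\Gamma_\alpha(X)\}\geq1-\alpha$.
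This guarantee is an average over attributes $X\in\cX$.
Performance at a given attribute is described by
\[
 p_D(x)=\P\{Y\in\Gamma_\alpha(X)\mid X=x,D\},\qquad \bar p(x)=\E_D\,p_D(x).
\]
For continuous attributes, informative sets cannot keep these functions above $1-\alpha$ under all distributions \citep{vovk2012,lei2014}.
A weaker goal is to find a level $c$ such that
\begin{equation}
\label{claim}
 \P_X\{p_D(X)\geq c\}\geq1-\delta .
\end{equation}

\citet{colombo2026} proves bounds of this kind.
His model-agnostic bounds use only the marginal guarantee.
His data-dependent bound, Theorem~2.5 of that paper, assumes an estimator $\hat p$ with $|\hat p-p_D|\leq\varepsilon$ and has the level
\begin{equation}
\label{colombo}
 1-\alpha-\gamma-\sqrt{(\hat V+2\varepsilon+\varepsilon^2+3t)\,\frac{1-\delta}{\delta}} .
\end{equation}
Here $\hat V$ is the sample variance of $\hat p$ at $n$ evaluation points, and the concentration terms $\gamma$ and $t$ are of order $n^{-1/2}$.
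Even for an exactly conditionally valid predictor, \eqref{colombo} falls short of $1-\alpha$ by an amount of order $\sqrt\varepsilon+n^{-1/4}$.
For other predictors it generally stays below the $\delta$-quantile of $p_D(X)$ as $\varepsilon\to0$ and $n\to\infty$.
We ask for the largest level that can be certified and for the amount of data needed to certify it.

Theorems~\ref{thm main} and~\ref{thm converse} are our main results.
They answer both questions, distribution by distribution, under the weaker hypothesis $\|\hat p-p_D\|_{L^r(\P_X)}\leq\varepsilon$ for any given $r\in[1,\infty]$.
The largest level is
\[
 c^\star=\sup\Bigl\{c:\ \sup_S\P(S<c)<\delta\Bigr\},
\]
where $S$ ranges over the $[0,1]$-valued variables with $\E(S\mid X)=p_D(X)$ and $\|S-\hat p(X)\|_r\leq\varepsilon$.
Certifying a rational level $c<c^\star$ with error probability $\eta\to0$ takes $\{1+o(1)\}\log(1/\eta)/K_0(c)$ observations, where $K_0(c)$ is a Kullback--Leibler distance defined below.
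One procedure attains both limits without knowing the distribution.
No smoothness is assumed, and only the converse requires $\P_X$ to have no atoms.

The choice $\varepsilon=1$ makes the hypothesis empty, and then
\begin{equation}
\label{free}
 c^\star=\sup\Bigl\{c\in[0,1):\ \E_X\min\Bigl(1,\frac{1-p_D(X)}{1-c}\Bigr)<\delta\Bigr\}.
\end{equation}
Markov's bound is the same expression without the minimum.
Thus \eqref{free} measures exactly how much data can add to Markov's bound in a fully distribution-free setting.

Two simpler results complete the comparison.
Theorem~\ref{thm binomial} replaces the model-agnostic bounds on $\bar p$ by the exact worst case for each calibration size.
Theorem~\ref{thm variance} is a closed-form substitute for \eqref{colombo} that reduces $\sqrt\varepsilon+n^{-1/4}$ to $\varepsilon+n^{-1/2}$.

\subsection{Related work}

\citet{barber2021} bound the length of sets that are valid on all events of probability at least $\delta$.
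\citet{barber2020} finds the shortest distribution-free confidence intervals for a binary regression function, and is the closest precedent for our converse.
The idea that a sample without repeated attributes cannot exclude hidden variation of the regression function is taken from there; see also \citet{gupta2020}.
Repeated attributes or paired labels lift this obstruction \citep{lee2021,johnson2024}.
Our target is a quantile of the regression function, we allow side information on an estimator, and we determine the sample size as well as the limit.

\citet{braun2025} and \citet{zhou2026} assess conditional validity by training a classifier on coverage indicators.
The latter plot the empirical quantiles of the fitted coverage, and prove consistency of a summary index when the classifier converges uniformly.
We also train a classifier, but the validity of our bound does not depend on its accuracy.

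Our tools have several sources.
Optimizing over mean-preserving spreads is the concavification of \citet{kamenica2011}.
\citet{ji2023} use learned dual variables to obtain bounds that stay valid when learning fails.
Our bets are reverse information projections \citep{grunwald2024,larsson2025}, computed separately at each attribute.
Dual formulas for minimal divergences and mixtures over the dual variables appear in \citet{honda2010} and \citet{agrawal2021}, and we bound the cost of mixing as \citet{cover1991} does.
Testing against a convex set at the Hellinger rate goes back to \citet{lecam1973}.
Theorem~\ref{thm variance} uses the standard first-order correction of a quadratic functional; see \citet{balakrishnan2023}.
To our knowledge, the optimal level and sample size for \eqref{claim} have not been determined before.

\section{Method}
\label{sec:method}

Throughout, $\cX$ is a standard Borel space, observations are independent and identically distributed, and $\alpha,\delta,\eta\in(0,1)$.

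\subsection{Inductive conformal prediction}

Let $N=|D|$ and $k=\lfloor\alpha(N+1)\rfloor\geq1$.
The inductive conformal predictor excludes a label when its score, for example $|Y-f(X)|$, exceeds the $(N+1-k)$-th smallest calibration score.
Define
\[
 h(a)=\E\min\Bigl(1,\frac{k}{1+B}\Bigr),\qquad B\sim\operatorname{Binomial}(N,a).
\]

\begin{theorem}[Binomial bound]
\label{thm binomial}
For every distribution and score,
\[
 \P_X\{\bar p(X)\geq1-h(\delta)\}\geq1-\delta,
 \qquad\text{and}\qquad h(\delta)<\min(1,\alpha/\delta).
\]
No larger number can replace $1-h(\delta)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm binomial}]
Among $N+1$ observations, at most $k$ are excluded by the set calibrated on the other $N$.
Let $A\subseteq\cX$ have probability $a>0$, and let $N_A$ count the attributes in $A$.
Using exchangeability twice,
\[
 \P\{Y\notin\Gamma_\alpha(X),\,X\in A\}\leq\frac{\E\min(N_A,k)}{N+1}=a\,h(a).
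\]
If $A=\{\bar p<1-h(\delta)\}$ had probability $a\geq\delta$, the left side would exceed $ah(\delta)\geq ah(a)$, a contradiction.
The equality, which is an identity for binomial variables, gives $\delta h(\delta)<k/(N+1)\leq\alpha$.
Also $h(\delta)<1$ because $k\leq N$.

For sharpness take $f=0$ and $Y=U+\one(X\leq a)$, with $X,U$ independent and uniform on $[0,1]$ and $a>\delta$.
A test point in $[0,a]$ is excluded exactly when its score is among the $k$ largest of the $1+B$ scores from $[0,a]$.
Hence $\bar p=1-h(a)$ on $[0,a]$.
Let $a\downarrow\delta$.
\end{proof}

The Markov level in Theorem~2.1 of \citet{colombo2026} is $1-\alpha/\delta$.
The model-agnostic Cantelli level in his Theorem~2.2 is at most $1-\alpha/\delta$ if $\delta\geq\alpha$ and is negative otherwise.
Theorem~\ref{thm binomial} improves both, but $h(\delta)\to\min(1,\alpha/\delta)$ as $N\to\infty$.
A larger gain has to come from data.

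\subsection{Calibration-conditional bounds}

From now on we condition on $D$ and on all training data, and write $p=p_D$.
The estimator $\hat p\colon\cX\to[0,1]$ is then a fixed function.
Put $Z=\one\{Y\in\Gamma_\alpha(X)\}$, so that $\E(Z\mid X)=p(X)$, and let $\tau=\E p(X)$ and $V=\Var p(X)$.
Our only hypothesis is that, for known $r\in[1,\infty]$ and $\varepsilon>0$,
\begin{equation}
\label{hyp}
 \|\hat p(X)-p(X)\|_r\leq\varepsilon .
\end{equation}

A \emph{procedure} computes levels $\tilde c_n\in[0,1]$ from the evaluation triples $(X_t,\hat p(X_t),Z_t)$, $t\leq n$, possibly with randomization.
It is \emph{valid} if, for every law of $(X,Z)$ and every $\hat p$ satisfying \eqref{hyp},
\begin{equation}
\label{valid}
 \P\bigl[\P_X\{p(X)\geq\tilde c_n\}\geq1-\delta\ \text{ for all }n\bigr]\geq1-\eta .
\end{equation}
A bound designed for one sample size is included by setting $\tilde c_n=0$ at all other sizes.

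\subsubsection*{The certifiable level}

A \emph{refinement} is a random variable $S\in[0,1]$, jointly distributed with $X$, such that $\E(S\mid X)=p(X)$ and $\|S-\hat p(X)\|_r\leq\varepsilon$.
It represents a coverage function that agrees with $p$ on average but varies on a scale the sample cannot resolve.
Define
\begin{equation}
\label{cstar}
 \Psi(c)=\sup_{S}\P(S<c),\qquad c^\star=\sup\{c\in[0,1]:\Psi(c)<\delta\}.
\end{equation}

To treat all $r$ together, let
\begin{align*}
 I(x)&=[0,1], & \ell(x,s)&=|s-\hat p(x)|^r/\varepsilon^r &&\text{if }r<\infty,\\
 I(x)&=[0,1]\cap[\hat p(x)-\varepsilon,\hat p(x)+\varepsilon], & \ell(x,s)&=0 &&\text{if }r=\infty.
\end{align*}
Then \eqref{hyp} says that $p(X)\in I(X)$ almost surely and $\E\,\ell(X,p(X))\leq1$.
For a probability $s$ we write $s_1=s$ and $s_0=1-s$, and sums over $z$ run over $\{0,1\}$.

Next we measure how far the distribution is from violating \eqref{claim} at a level $c\in(0,1)$.
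Consider kernels $\kappa$ that assign to each $x$ a finite measure on $I(x)$.
Put $v^\kappa_z(x)=\int s_z\,\kappa(x,\dd s)$ and
\[
 m_0(\kappa)=\E\,\kappa(X,[0,1]),\quad
 m_1(\kappa)=\frac{\E\,\kappa(X,[c,1])}{1-\delta},\quad
 m_2(\kappa)=\E\!\int\!\ell(X,s)\,\kappa(X,\dd s).
\]
Call $\kappa$ \emph{adverse} if all three numbers are at most one.
It then describes a subprobability law of attributes and coverages that respects the error bound and gives mass at most $1-\delta$ to coverages in $[c,1]$.
With the argument $X$ suppressed, let
\[
 D_0(\kappa)=\E\sum_zp_z\log\frac{p_z}{v_z^\kappa},\qquad
 D_\lambda(\kappa)=-\frac1\lambda\log\E\sum_zp_z^{1-\lambda}(v^\kappa_z)^\lambda\quad(0<\lambda<1).
\]
These are the Kullback--Leibler divergence and the R\'enyi divergence of order $1-\lambda$; terms with $p_z=0$ are omitted.
Define
\begin{equation}
\label{K}
 K_\lambda(c)=\inf\{D_\lambda(\kappa):\kappa\text{ is adverse}\}.
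\end{equation}
Jensen's inequality gives $-\log m_0\leq D_\lambda\leq D_0$.
The kernel with mass $1-\delta$ at $p(x)$ is adverse, so $0\leq K_\lambda\leq K_0\leq-\log(1-\delta)$.

\subsubsection*{Betting bound}

The procedure uses an arbitrary \emph{forecaster}, which predicts $Z_t$ by a number $\pi_t\in(0,1)$ computed from the earlier triples and $(X_t,\hat p(X_t))$.
Its regret is
\[
 R_n=\sum_{t=1}^n\log\frac{p_{Z_t}(X_t)}{\pi_{t,Z_t}} .
\]
We call it \emph{universal} if $\limsup_nR_n/n\leq0$ almost surely under every distribution.

Let $\Theta$ be the simplex of probability vectors $\theta=(\theta_0,\theta_1,\theta_2)$, and let $\dd\theta$ be its uniform probability measure.
For $c\in(0,1)$ and $\theta_0>0$ define
\begin{align*}
 w_\theta(x,s)&=\theta_0+\theta_1\frac{\one(s\geq c)}{1-\delta}+\theta_2\,\ell(x,s),\\
 \cC_\theta(x)&=\text{the closed convex hull of }\Bigl\{\frac{(1-s,\,s)}{w_\theta(x,s)}:s\in I(x)\Bigr\}.
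\end{align*}
The planar set $\cC_\theta(x)$ is compact and contains a point with both coordinates positive.
Hence $\sum_z\pi_{t,z}\log v_z$ has a unique maximizer $v_t(\theta)$ over $v=(v_0,v_1)\in\cC_\theta(X_t)$.
Set
\begin{equation}
\label{wealth}
 W_n(c)=\int_\Theta\ \prod_{t=1}^n\frac{\pi_{t,Z_t}}{v_{t,Z_t}(\theta)}\ \dd\theta ,
\end{equation}
and, with $i,j$ integers and $\max\emptyset=0$,
\begin{equation}
\label{procedure}
 \hat c_n=\max\Bigl\{\frac ij:\ 0<i<j\leq n,\ \ \max_{t\leq n}W_t(i/j)\geq\frac{j^3}{\eta}\Bigr\}.
\end{equation}

All optimizations over $\cC_\theta(x)$ can be done measurably.
Since $w_\theta(x,\cdot)$ is right-continuous, the points $s=(1-u)\min I(x)+u\max I(x)$ with $u\in\mathbb Q\cap[0,1]$, combined with rational convex weights, give a dense sequence in $\cC_\theta(x)$ that is measurable in $(\theta,x)$.
Its first element within a given tolerance of the optimum is measurable, and $v_t(\theta)$ is a limit of such elements.

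\begin{theorem}[Betting bound]
\label{thm main}
Assume \eqref{hyp}, with $\P_X$ arbitrary.
\begin{enumerate}
\item[(a)] The procedure \eqref{procedure} is valid for every forecaster.
\item[(b)] If $0<c<c^\star$, then $K_0(c)\geq K_{1/2}(c)>0$.
If moreover $c=i/j$ and $n\geq j$, then, outside an event of probability at most $\eta$, we have $\hat c_n\geq c$ whenever
\begin{equation}
\label{finite}
 nK_{1/2}(c)\geq3\log(1/\eta)+R_n+5\log(n+1)+1 .
\end{equation}
\item[(c)] Universal forecasters exist.
With any of them, $\lim_n\hat c_n\geq c^\star$ almost surely, and for every rational $c\in(0,c^\star)$,
\[
 \limsup_{\eta\to0}\frac{\min\{n:\hat c_n\geq c\}}{\log(1/\eta)}\leq\frac1{K_0(c)}\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm main}]
\emph{Step 1: validity.}
First-order optimality of $v_t(\theta)$ gives $\sum_z\pi_{t,z}v_z/v_{t,z}(\theta)\leq1$ for all $v\in\cC_\theta(X_t)$.
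In particular,
\[
 \sum_zs_z\frac{\pi_{t,z}}{v_{t,z}(\theta)}\leq w_\theta(X_t,s)\qquad\text{for all }s\in I(X_t).
\]
Take $s=p(X_t)$.
Given the past, the $t$-th factor in \eqref{wealth} then has expectation at most $\E\,w_\theta(X,p(X))$.
If \eqref{claim} is false at $c$, this is at most one by \eqref{hyp}, so $W_n(c)$ is a nonnegative supermartingale starting at one.
By Ville's inequality, it ever reaches $j^3/\eta$ with probability at most $\eta/j^3$.
Since $\sum_{j\geq2}(j-1)/j^3<1$, a union bound over the false levels $i/j$ proves (a).

\emph{Step 2: duality.}
Fix $c\in(0,1)$.
For $\theta_0>0$ and $0<\lambda<1$ define
\begin{align*}
 J_0(\theta)&=\E\min_{v\in\cC_\theta(X)}\sum_zp_z\log\frac{p_z}{v_z},&
 J_\lambda(\theta)&=-\frac1\lambda\log\E\max_{v\in\cC_\theta(X)}\sum_zp_z^{1-\lambda}v_z^\lambda ,
\end{align*}
and let $J^\star_\lambda=\sup_{\theta_0>0}J_\lambda(\theta)$ for $0\leq\lambda<1$.
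We claim that
\begin{equation}
\label{duality}
 J_\lambda^\star\geq K_\lambda(c)\quad(0\leq\lambda<1),\qquad \liminf_{\lambda\downarrow0}J^\star_\lambda\geq K_0(c).
\end{equation}

On the convex set of kernels with finite $m_0$ and $D_\lambda$, the three functions $F_i=D_\lambda+m_i-1$ are real-valued and convex.
If $m=\max_im_i(\kappa)$, then $\kappa/m$ is adverse and
\[
 D_\lambda(\kappa/m)=D_\lambda(\kappa)+\log m\leq\max_iF_i(\kappa).
\]
The minimax theorem for finitely many convex functions, which is separation in $\R^3$, now gives
\[
 K_\lambda(c)\leq\inf_\kappa\max_iF_i(\kappa)=\max_{\theta\in\Theta}g(\theta),
 \qquad g(\theta)=\inf_\kappa\sum_i\theta_iF_i(\kappa).
\]
The function $g$ is concave, and $g(1,0,0)\geq0$ because $D_\lambda\geq-\log m_0$.
Moving a maximizer slightly towards $(1,0,0)$ shows that $\max g=\sup_{\theta_0>0}g$.

Fix $\theta_0>0$.
At each $x$, choose measurably a finite convex combination $\sum_ja_j(1-s^{(j)},s^{(j)})/w_\theta(x,s^{(j)})$ that is within a fixed tolerance of the optimum in the definition of $J_\lambda(\theta)$.
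Let $\kappa(x,\cdot)$ put mass $a_j/w_\theta(x,s^{(j)})$ at $s^{(j)}$.
Then $v^\kappa(x)$ is the chosen combination, and
\[
 \sum_i\theta_im_i(\kappa)=\E\int w_\theta(X,s)\,\kappa(X,\dd s)=1 .
\]
Thus $g(\theta)\leq D_\lambda(\kappa)$.
Letting the tolerance vanish gives $g(\theta)\leq J_\lambda(\theta)$, which proves the first part of \eqref{duality}.

For the second part, $-\log y\geq1-y$ gives
\[
 J_\lambda(\theta)\geq\E\min_{v\in\cC_\theta(X)}\sum_zp_z\frac{1-(v_z/p_z)^\lambda}{\lambda}.
\]
The sum is continuous in $v$, is at least $1-1/\theta_0$, and increases to $\sum_zp_z\log(p_z/v_z)$ as $\lambda\downarrow0$.
On a compact set, the minima of increasing continuous functions converge to the minimum of their limit.
Monotone convergence gives $\liminf_{\lambda\downarrow0}J_\lambda(\theta)\geq J_0(\theta)$, and \eqref{duality} follows.

\emph{Step 3: growth.}
Write
\[
 W_n(c)=e^{-R_n}\int L_n(\theta)\,\dd\theta,\qquad L_n(\theta)=\prod_{t=1}^n\frac{p_{Z_t}(X_t)}{v_{t,Z_t}(\theta)} .
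\]
Whatever the forecaster does, $v_t(\theta)$ lies in $\cC_\theta(X_t)$.
Successive conditioning therefore gives $\E L_n(\theta)^{-\lambda}\leq e^{-\lambda nJ_\lambda(\theta)}$ for $0<\lambda<1$.

Fix $\theta$ with $\theta_0>0$, and put $u=1/(n+1)$ and $\Theta'=(1-u)\theta+u\Theta$.
The set $\Theta'$ has measure $u^2$.
For $\theta'\in\Theta'$ we have $w_{\theta'}\geq(1-u)w_\theta$, so each point of $(1-u)\cC_{\theta'}(x)$ is coordinatewise at most some point of $\cC_\theta(x)$.
Hence
\[
 nJ_\lambda(\theta')\geq nJ_\lambda(\theta)+n\log(1-u)\geq nJ_\lambda(\theta)-1 .
\]
Restrict the integral to $\Theta'$, apply Jensen's inequality to $y\mapsto y^{-\lambda}$, and then optimize over $\theta$.
The result is
\[
 \E\Bigl\{\int L_n(\theta)\,\dd\theta\Bigr\}^{-\lambda}\leq(n+1)^{2\lambda}e^{-\lambda(nJ^\star_\lambda-1)} .
\]
By Markov's inequality, with probability at least $1-\zeta$,
\begin{equation}
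\label{growth}
 \log W_n(c)\geq nJ^\star_\lambda-R_n-\lambda^{-1}\log(1/\zeta)-2\log(n+1)-1 .
\end{equation}
Take $\lambda=1/2$ and $\zeta=\eta$.
Then \eqref{finite}, \eqref{duality} and \eqref{growth} imply $W_n(c)\geq j^3/\eta$, which is the second assertion of (b).

\emph{Step 4: positivity below $c^\star$.}
Suppose that $K_{1/2}(c)=0$, and take adverse kernels $\kappa_j$ with $D_{1/2}(\kappa_j)\to0$.
Since $m_0(\kappa_j)\leq1$, we have $\E\sum_z\{p_z^{1/2}-(v_z^{\kappa_j})^{1/2}\}^2\to0$, and therefore
\begin{equation}
\label{L1}
 \E\sum_z|p_z-v_z^{\kappa_j}|\to0 .
\end{equation}
Let $\mu_j$ be the image of $\P_X(\dd x)\kappa_j(x,\dd s)$ under $(x,s)\mapsto(\hat p(x),p(x),s)\in[0,1]^3$.
Along a subsequence, $\mu_j$ converges weakly to a measure $\mu$.
By \eqref{L1}, every continuous function $\varphi$ of the first two coordinates satisfies
\[
 \int\varphi\,\dd\mu=\E\,\varphi(\hat p,p),\qquad \int s\varphi\,\dd\mu=\E\{p\,\varphi(\hat p,p)\}.
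\]
Given $X$, draw $S$ from the conditional law under $\mu$ of the third coordinate, given that the first two equal $(\hat p(X),p(X))$.
Then $(\hat p(X),p(X),S)$ has law $\mu$, and $\E(S\mid X)=p(X)$.
The error bound passes to the limit: it concerns a continuous integrand if $r<\infty$ and a closed support if $r=\infty$.
So $S$ is a refinement.
By the portmanteau theorem,
\[
 \P(S\leq c)\geq\limsup_j\{m_0(\kappa_j)-(1-\delta)\}=\delta .
\]
Thus $\Psi(c')\geq\delta$ for all $c'>c$, and $c^\star\leq c$.
This completes (b).

\emph{Step 5: universality.}
Take a countable algebra generating the $\sigma$-field of $\cX$, and list its simple functions with rational values in $(0,1)$ as $g^{(1)},g^{(2)},\dots$.
Let $\pi_t$ be the posterior mean of $g^{(j)}(X_t)$ under the prior $2^{-j}$ and the Bernoulli likelihood of the earlier observations.
For every $j$,
\[
 R_n\leq j\log2+\sum_{t\leq n}\log\{p_{Z_t}(X_t)/g^{(j)}_{Z_t}(X_t)\}.
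\]
For rational $u\in(0,1)$, the function $(1-u)p+u/2$ is an $L^1(\P_X)$ limit of listed functions with values in $[u/2,1-u/2]$.
The strong law gives $\limsup R_n/n\leq-\log(1-u)$, so this forecaster is universal.

For any universal forecaster, apply \eqref{growth} with $\zeta=n^{-2}$ and use the Borel--Cantelli lemma.
Letting $\lambda\downarrow0$ along a sequence, \eqref{duality} yields $\liminf_nn^{-1}\log W_n(c)\geq K_0(c)$ almost surely, for all rational $c\in(0,1)$.
The process $W_n(c)$ does not depend on $\eta$, the levels $\hat c_n$ are nondecreasing, and $K_0(c)>0$ for $c<c^\star$.
This proves (c).
\end{proof}

The forecaster may be any classifier that is refitted as data arrive.
A poor one can delay certification but cannot invalidate it.
For $r=\infty$, the set $\cC_\theta(x)$ is a polygon with at most four vertices.

\subsection{Optimality}

The next result applies to each fixed distribution and each fixed estimator.

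\begin{theorem}[Converse]
\label{thm converse}
Assume \eqref{hyp} and that $\P_X$ has no atoms.
For any valid procedure and $c\in(0,1)$, let $T(c)=\inf\{n:\tilde c_n\geq c\}$.
\begin{enumerate}
\item[(a)] $\P(\sup_n\tilde c_n>c^\star)\leq\eta$.
\item[(b)] If $\P\{T(c)\leq n\}\geq1-\eta$, then $nK_{1/2}(c)\geq\log\{1/(4\eta)\}$.
\item[(c)] If $a>0$ and $aK_0(c)<1$, then every family of valid procedures indexed by $\eta$ satisfies $\P\{T(c)\leq a\log(1/\eta)\}\to0$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm converse}]
Choose $x_0\in\cX$ and reset $\hat p(x_0)=0$.
This does not change the law of the data.
For an adverse kernel $\kappa$, let $Q_\kappa$ be the law of $(X,Z)$ that equals $v^\kappa_z(x)\P_X(\dd x)$ away from $x_0$ and puts the remaining mass $1-m_0(\kappa)$ at $(x_0,0)$.
We first show that
\begin{equation}
\label{hidden}
 Q_\kappa^{n}\{T(c)\leq n\}\leq\eta\qquad\text{for all }n .
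\end{equation}
The law $Q_\kappa$ may itself satisfy \eqref{claim}, so this needs an argument.
Since $Q_{(1-u)\kappa}\to Q_\kappa$ in total variation as $u\downarrow0$, we may assume that all $m_i(\kappa)<1$.

Let $Q_X$ be the attribute law of $Q_\kappa$.
It has no atoms outside $x_0$, so $\cX\setminus\{x_0\}$ splits into $M$ cells of $Q_X$-mass at most $1/M$.
Let $\sigma(x,\cdot)$ be the quantile function of the normalized measure $\kappa(x,\cdot)$, or the constant $\hat p(x)$ if that measure is zero.
Draw independent uniform variables $U_1,\dots,U_M$.
Set $q(x)=\sigma(x,U_j)\in I(x)$ on cell $j$, and $q(x_0)=0$.
Consider the random distribution with attribute law $Q_X$ and conditional coverage $q$.

The variables $Q_X(q\geq c)/(1-\delta)$ and $\int\ell(x,q(x))\,Q_X(\dd x)$ have means $m_1(\kappa)<1$ and $m_2(\kappa)<1$.
Each is a sum of $M$ independent terms of size $O(1/M)$, so its variance is $O(1/M)$.
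With probability tending to one, the random distribution therefore satisfies \eqref{hyp} and violates \eqref{claim} at all levels from $c$ upwards.
By validity, the probability of $T(c)\leq n$, averaged over the $U_j$, is at most $\eta+o(1)$ as $M\to\infty$.

With probability at least $1-n^2/M$, no cell contains two of the $n$ attributes.
Given such attributes, averaging over the $U_j$ makes the $Z_t$ independent, with the same conditional laws as under $Q_\kappa$.
The averaged law of the sample is thus within $n^2/M$ of $Q_\kappa^n$ in total variation.
Letting $M\to\infty$ proves \eqref{hidden}.

(a) Let $c^\star<c<1$, so that $\Psi(c)\geq\delta$.
For $u>0$ choose a refinement with $\P(S\geq c)\leq(1+u)(1-\delta)$.
Its conditional law given $X$, divided by $1+u$, is an adverse kernel $\kappa$, and $Q_\kappa$ is within $u$ of the true law in total variation.
By \eqref{hidden}, $\P\{T(c)\leq n\}\leq\eta+nu$.
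Let $u\downarrow0$, then $n\to\infty$, and then $c\downarrow c^\star$.
If $c^\star=1$ there is nothing to prove.

(b) The Hellinger affinity between the true law of the sample and $Q_\kappa^n$ is $e^{-nD_{1/2}(\kappa)/2}$.
Apply the Cauchy--Schwarz inequality on $\{T(c)\leq n\}$ and on its complement.
By \eqref{hidden} and the assumption, the affinity is at most $2\sqrt\eta$.
Take the infimum of $D_{1/2}$ over adverse kernels.

(c) Choose an adverse $\kappa$ and a number $b$ with $D_0(\kappa)<b<1/a$, and let $n=\lfloor a\log(1/\eta)\rfloor$.
A change of measure and \eqref{hidden} give
\[
 \P\{T(c)\leq n\}\leq e^{nb}\eta+\P\Bigl\{\sum_{t\leq n}\log\frac{p_{Z_t}(X_t)}{v^\kappa_{Z_t}(X_t)}>nb\Bigr\}.
\]
The first term is at most $\eta^{1-ab}$, and the second vanishes by the law of large numbers.
\end{proof}

For attributes without atoms and a universal forecaster, the two theorems show that $\hat c_n$ increases to $c^\star$ with probability at least $1-\eta$, and that the constant $1/K_0(c)$ is optimal.
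At finite $n$, the sufficient condition \eqref{finite} differs from the necessary one by a factor of three, the regret, and a term of order $\log n$.

Observing the labels $Y_t$ would not help.
For nonempty bounded prediction intervals, every law in the proof can be given the same conditional distribution of $Y$ given $(X,Z)$, and the labels then act only as randomization.
Part (a) also survives if $\tau$ is known to within any positive tolerance, because the marginal coverages used in its proof tend to $\tau$ in probability.

\subsection{Variance estimation}

A closed-form bound that needs no forecaster is also available.
Unlike \eqref{colombo}, it uses the coverage indicators of the evaluation sample.
Let $n\geq2$, let $\bar Z$ be their mean, and let $\bar G$ be the mean of
\[
 G_i=d_i(Z_{2i}-Z_{2i-1})-\tfrac12d_i^2,\qquad d_i=\hat p(X_{2i})-\hat p(X_{2i-1}),\qquad i\leq\lfloor n/2\rfloor .
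\]

\begin{theorem}[Debiased Cantelli bound]
\label{thm variance}
Assume \eqref{hyp} with $r=2$.
Put $t=\{\log(4/\eta)/\lfloor n/2\rfloor\}^{1/2}$ and
\[
 \hat y=(\bar G+2\varepsilon^2)_+^{1/2}+6t,\qquad \hat\sigma=(\bar G+\varepsilon^2+5\hat yt+2t^2)_+^{1/2}.
\]
With probability at least $1-\eta$, we have $\hat\sigma\leq\sqrt{V+\varepsilon^2}+7t$ and $|\bar Z-\tau|\leq t/2$, and \eqref{claim} holds for all $\delta$ with $c=\bar Z-t/2-\hat\sigma\sqrt{(1-\delta)/\delta}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm variance}]
Let $y=\sqrt{V+\varepsilon^2}$.
We have
\[
 \E G_i=2\operatorname{Cov}(\hat p,p)-\Var\hat p=V-\Var(p-\hat p)\in[V-\varepsilon^2,V].
\]
Also $G_i\in[-\frac32,\frac12]$ and $|G_i|\leq\frac32|d_i|$, so $\E G_i^2\leq\frac92\Var\hat p\leq9y^2$.
By the Bernstein and Hoeffding inequalities, with probability at least $1-\eta$,
\[
 |\bar G-\E G_i|\leq3\sqrt2\,yt+\tfrac43t^2\leq5yt+2t^2,\qquad|\bar Z-\tau|\leq t/2 .
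\]
On this event $y^2\leq\bar G+2\varepsilon^2+5yt+2t^2$, which implies $y\leq\hat y$ and hence $V\leq\hat\sigma^2$.
Cantelli's inequality gives \eqref{claim}.
In the other direction, $\bar G+2\varepsilon^2\leq2y^2+5yt+2t^2\leq(\frac32y+2t)^2$.
So $\hat y\leq\frac32y+8t$, and $\hat\sigma^2\leq y^2+\frac{25}2yt+44t^2\leq(y+7t)^2$.
\end{proof}

\section{Lower bounds comparison}
\label{sec:comparison}

Let $q_\delta=\sup\{c:\P_X(p<c)<\delta\}$ be the $\delta$-quantile of the conditional coverage.
Since $p(X)$ is a refinement, $c^\star\leq q_\delta$.

\begin{corollary}[Dominance]
\label{cor dominance}
Under \eqref{hyp},
\begin{align*}
 c^\star&\geq1-(1-\tau)/\delta,\\
 c^\star&\geq\tau-\sqrt{(V+\varepsilon^2)(1-\delta)/\delta}&&\text{if }r\geq2,\\
 c^\star&\geq q_{\delta-u}-2\varepsilon u^{-1/r}&&\text{for }0<u<\delta .
\end{align*}
In particular, $c^\star\to q_\delta$ as $\varepsilon\to0$.
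\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor dominance}]
Every refinement has mean $\tau$, and Markov's inequality for $1-S$ gives the first bound.
If $r\geq2$, then $\E(S-p)^2\leq\E(S-\hat p)^2\leq\varepsilon^2$, so $\Var S\leq V+\varepsilon^2$ and Cantelli's inequality gives the second.
Finally, $\|S-p\|_r\leq2\varepsilon$ implies $\P(S<c)\leq\P_X(p<c+2\varepsilon u^{-1/r})+u$.
The limit follows because $q_{\delta-u}\uparrow q_\delta$ as $u\downarrow0$.
\end{proof}

For $r\geq2$ we have $V\leq\Var\hat p+\varepsilon$.
The second bound is therefore at least the population version of \eqref{colombo} on the event $\tau\geq1-\alpha-\gamma$ on which \eqref{colombo} is proved.
Under a uniform error bound, $\Psi$ has a closed form.

\begin{corollary}[Uniform error]
\label{cor closed}
Let $r=\infty$, write $I(x)=[a(x),b(x)]$, and set $0/0=0$.
For $c\in(0,1)$,
\begin{equation}
\label{closed}
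 \Psi(c)=\P_X(p<c)+\E\Bigl\{\frac{b-p}{b-c}\,\one(a<c\leq p)\Bigr\}.
\end{equation}
If $\varepsilon=1$, then \eqref{free} holds and $K_{1/2}(c)\geq(1-c)^2\{\delta-\Psi(c)\}_+^2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor closed}]
Maximize $\P(S<c\mid X)$ at each attribute.
If $p<c$, take $S=p$.
If $a\geq c$, the probability is zero.
Otherwise Markov's inequality for $b-S\geq0$ bounds it by $(b-p)/(b-c)$, and the law with mean $p$ on $\{\max(a,c-u),b\}$ approaches this value as $u\downarrow0$.
For $\varepsilon=1$ we have $a=0$ and $b=1$, which gives \eqref{free}.

For the last claim, complete an adverse kernel to a law $Q_\kappa$ by placing the missing mass at an extra point.
Let $\varphi(x,z)=1$ at that point and wherever $p(x)<c$, and let $\varphi(x,z)=(1-z)/(1-c)$ elsewhere.
Its mean is $\Psi(c)$ under the true law and at least $1-\E\,\kappa(X,[c,1])\geq\delta$ under $Q_\kappa$.
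The total variation distance is thus at least $(1-c)\{\delta-\Psi(c)\}$, and $D_{1/2}$ is at least the square of that distance.
\end{proof}

We can now compute what is lost when the estimator is exact but only the bound $\varepsilon$ is known.

\begin{corollary}[Small errors]
\label{cor small}
Let $\hat p=p$, and suppose that $p(X)$ has a density that is continuous at $q_\delta\in(0,1)$, with value $\rho>0$ there.
As $\varepsilon\to0$,
\[
 q_\delta-c^\star\sim\varepsilon\log2\quad(r=\infty),\qquad
 q_\delta-c^\star\sim\Bigl(\frac{3\varepsilon^2}{4\rho}\Bigr)^{1/3}\quad(r=2).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor small}]
Let $\Delta$ be the claimed equivalent.
It suffices to show that $\Psi(c)-\P_X(p<c)\sim\rho\Delta$ whenever $c\to q_\delta$ and $\varepsilon\to0$.
Indeed, for each $u\in(0,1)$, $\Psi$ is then eventually below $\delta$ at $q_\delta-(1+u)\Delta$ and above $\delta$ at $q_\delta-(1-u)\Delta$.
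For $r=\infty$, the last term in \eqref{closed} is asymptotic to $\rho\int_0^\varepsilon\varepsilon(s+\varepsilon)^{-1}\dd s=\rho\varepsilon\log2$.

For $r=2$ put $h=2\Delta$, so that $\varepsilon^2=\rho h^3/6$.
Where $p\geq c$, use $\one(S<c)\leq\{S-\max(p,c+h)\}^2/h^2$.
Taking expectations gives
\[
 \Psi(c)-\P_X(p<c)\leq\frac{\E\{(c+h-p)_+^2\one(p\geq c)\}+\varepsilon^2}{h^2}\sim\frac{\rho h}3+\frac{\rho h}6=\rho\Delta .
\]
Conversely, fix $u\in(0,\frac12)$.
Where $p\in[c,c+(1-2u)h]$, let $S$ take the values $c-uh$ and $c+(1-2u)h$ with mean $p$, and let $S=p$ elsewhere.
Then $\E(S-p)^2\leq\{\rho+o(1)\}(1-u)^3h^3/6$, so $S$ is a refinement for small $\varepsilon$.
The mass moved below $c$ is asymptotic to $\rho\Delta(1-2u)^2/(1-u)$.
Let $u\downarrow0$.
\end{proof}

Table~\ref{table} evaluates the limiting levels in three examples with $r=\infty$.
In example A, $p=0$ on $9\%$ of the attributes, $p=90/91$ elsewhere, and $\varepsilon=1$.
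In B, $\hat p=p$ is uniform on $[0.8,1]$ and $\varepsilon=0.02$.
In C, $p\equiv0.9$, $\hat p\equiv0.85$ and $\varepsilon=0.06$.
We include the plug-in level, which is the $\delta$-quantile of $\hat p(X)$ minus $\varepsilon$.
It is nearly optimal in B but not in A or C.
In A our procedure certifies $0.833$ in the limit with no assumption, while Cantelli's inequality gives $0.226$ even with the true variance.

\begin{table}[t]
\centering
\caption{Large-sample levels for $\tau=1-\alpha=0.9$ and $\delta=0.15$, calculated from the formulas. A dash marks a vacuous bound.}
\label{table}
\begin{tabular}{lccccc}
\toprule
Example & Markov & Bound \eqref{colombo} & Plug-in & $c^\star$ & $q_\delta$\\
\midrule
A & $0.333$ & -- & -- & $0.833$ & $0.989$\\
B & $0.333$ & $0.402$ & $0.810$ & $0.816$ & $0.830$\\
C & $0.333$ & $0.063$ & $0.790$ & $0.843$ & $0.900$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
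\label{sec:discussion}

For attributes without atoms, $c^\star$ is the exact limit of what an evaluation sample and an $L^r$ error bound can establish about \eqref{claim}.
This also shows when an error bound is indispensable.
If $p\equiv1-\alpha$ and $\delta>\alpha$, then \eqref{free} equals $1-\alpha/\delta$.
Without side information, no valid procedure improves on Markov's bound for such a predictor, however small its estimated variance.

The convergence to $c^\star$ cannot be uniform over distributions.
In the same example, the cell construction of Theorem~\ref{thm converse} with $S=Z$ produces $\{0,1\}$-valued coverage functions.
With probability tending to one they have $c^\star=1$, yet at any fixed sample size their mixture becomes indistinguishable from $p\equiv1-\alpha$.
Some cost of learning is therefore unavoidable, though we do not claim that the regret term in \eqref{finite} is the smallest possible.

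With atoms, our bounds remain valid but may be improvable through repeated attributes, as in \citet{lee2021}.
The sample-size statements count evaluation observations only and treat the prediction sets as fixed.
Reusing the calibration sample, and testing the procedure on real data, remain to be done.

\end{document}
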